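\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{proposition}{\it Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\He}{\mathcal{H}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Load-Uniform Second-Order Analysis of Peak Age-of-Information for Many Independent Sources Under Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust queueing has been proposed as a way to predict the expected \emph{Peak Age-of-Information (PAoI)} from first- and second-order statistics, at both light and high load and without i.i.d.\ assumptions. The evidence for its accuracy has come from regression and simulation. We prove that such a prediction is possible when many independent stationary sources share a first-come-first-served server. Our formula replaces the mean waiting time by the mean workload of the Gaussian queue with the same variance--time curve. We assume a moment version of the robust-queueing uncertainty sets, comparable mean service times, bounded clustering within each source, and a nondegenerate total variance. Long memory and dependence between arrivals and services are allowed. If no source carries more than a small share $\eta$ of the variability, then the relative error in each source's mean system time is $O(\eta^\kappa)$ for some $\kappa>0$, \emph{uniformly over all loads below one}. The required moment order cannot be lowered. For short-memory traffic with a white-noise component and moment bounds of all orders, any $\kappa<1/3$ works. For $K$ comparable sources of this kind at load $1-\Theta(K^{-1/2})$, the mean wait is of order $\sqrt K$ service times and the error is $K^{o(1)}$ service times. An example shows that the error there need not tend to zero.
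\end{abstract}

\section{Introduction}
Vehicle fleets, industrial plants and sensor networks send status updates from many devices through a shared link or processor. The receiver of each stream needs its information to be fresh. The \emph{Age-of-Information (AoI)} measures how old the receiver's latest update is \cite{kaul}, and the \emph{Peak AoI (PAoI)} is the age just before a new update is delivered \cite{costa}. Under First-Come-First-Served (FCFS) service, the expected PAoI is the mean interarrival time plus the mean system time. The second term is the difficult one, because real update streams may be periodic or bursty and their service times may be correlated.

Liu, Sang, Li and Ji \cite{liu} approached this problem through robust queueing \cite{bandi}. They sought an estimate that uses only first- and second-order statistics, tolerates correlations, and is accurate at both light and high load. They bounded the worst-case system time over uncertainty sets, for one source and for two symmetric sources, and then fitted the sizes of the sets to simulations. Their theorems concern the worst case and give no error bound for the resulting estimate of the mean. Dependence between arrivals and services was left open.

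This raises a basic question: \emph{when do second-order statistics determine the expected PAoI at all loads, and through which formula?} For a single source they do not, since inputs with the same mean and autocorrelation can have very different mean delays \cite{hajek}. We show that for many independent sources they do, asymptotically, under moment and regularity conditions. Let $\rho<1$ be the load and $v(t)$ the variance of the total work generated in an interval of length $t$. Let $Z$ be the centered Gaussian process with stationary increments and $\Var Z(t)=v(t)$. For a source with rate $\lambda_i$ and mean service time $1/\mu_i$, the formula is
\begin{equation}\label{eq:formula}
\hat P_i\triangleq\frac1{\lambda_i}+\frac1{\mu_i}+G,
\qquad
G\triangleq\E\sup_{t\ge0}\big(Z(t)-(1-\rho)t\big).
\end{equation}
It has no fitted parameters. With many sources, the known term $1/\lambda_i$ is large and could hide an error in the other terms. We therefore measure errors against the predicted system time $1/\mu_i+G$.

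Our contributions are the following.
\begin{itemize}
\item Let $\eta$ be the largest share of the variability carried by one source, so that $\eta=1/K$ for $K$ identical sources. For small $\eta$, we prove that \eqref{eq:formula} has relative error $O(\eta^\kappa)$ uniformly in $\rho\in(0,1)$ (Theorem~\ref{thm:main}). We assume independent stationary sources whose partial sums over $n$ updates fluctuate by $O(n^{1/\alpha})$ in $L^p$, where $\alpha\in(1,2]$ and $p>\alpha/(\alpha-1)$. We also assume comparable mean service times, bounded clustering, and a matching lower bound on $v$. No renewal, Markov or mixing structure is needed.
\item We show that the moment threshold is sharp. At $p=\alpha/(\alpha-1)$, the expected PAoI can be infinite at high load for every $K\ge2$, although $G$ is finite (Proposition~\ref{prop:moment}).
\item For $\alpha=2$, $p>8$ and traffic with a white-noise component, we bound the error by $O(\eta^{-\varepsilon}(1+\sqrt\eta\,G))$ service times, where $\varepsilon=2/(p-2)$ (Theorem~\ref{thm:sharp}). For $K$ comparable sources at load $1-K^{-1/2}$, this is optimal up to the factor $\eta^{-\varepsilon}$ (Proposition~\ref{prop:lower}). The proof rests on a new Gaussian approximation for expected maxima of sums of independent paths (Lemma~\ref{lem:key}).
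\item Under the assumptions of Theorem~\ref{thm:main}, we bound $G$ from both sides by averaged robust-queueing values with explicit variability parameters (Proposition~\ref{prop:robust}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:many} treats general many-source systems, and Section~\ref{sec:short} sharpens the analysis for short memory. Section~\ref{sec:eval} discusses how to evaluate the formula, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Exact age analyses of shared FCFS queues mostly assume Poisson generation times, as in \cite{huang}; see \cite{inoue} for a recent account and an extension to a more general tagged stream. For superposed renewal streams, there are heuristic approximations of the mean delay of each stream \cite{albin} and martingale bounds on the delay tail \cite{ciucu}.

The idea of predicting the mean workload at every load from the variance--time curve is due to Fendick and Whitt \cite{fendick}. Whitt and You \cite{whittyou} built this curve into the uncertainty set of \cite{bandi}. They proved that their approximation is asymptotically correct in the light-traffic and heavy-traffic limits, which leaves the intermediate loads open. Gaussian queues are also a standard model of aggregate traffic \cite{choe}, and bounds on $G$ for fractional Brownian motion appear in \cite{bdm}. Thus the quantity $G$ is familiar. Our contribution is the error bound.

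Existing many-source limits treat separate regimes. At fixed load, the relevant limit is Poisson \cite{cao}. When $K(1-\rho)^2$ converges to a positive constant, superposed renewal streams lead to a non-Brownian Gaussian process \cite{newell,whitt85}. These works identify the regimes in our proof. We know of no earlier result that controls the steady-state mean across all of them, or that does so from moment bounds on general stationary sources.

For Theorem~\ref{thm:main} we use Lindeberg's method with a smoothed maximum, as in \cite{chatterjee,cck13}. General Gaussian approximations for the distribution of a maximum have rates $K^{-1/6}$ \cite{cck13} and $K^{-1/4}$ \cite{cckk}, up to logarithms. The rates near $K^{-1/2}$ in \cite{fang,cck23} need a well-conditioned covariance matrix, which a finely sampled path does not have. Lemma~\ref{lem:key} uses the Gaussian interpolation that is standard in this literature. It replaces the conditioning assumption by two estimates on pairs of near-maximizers of a path perturbed by a random walk.

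\section{Many-Source System}\label{sec:many}

\subsection{System Model}
There are $K$ independent sources, each with its own monitor. They share one FCFS server with an infinite buffer. The generation times and service times of source $i$ form a time-stationary marked point process with distinct points and rate $\lambda_i>0$.

We write $\Pb,\E$ for the stationary law. We write $\Pb_i,\E_i$ for the Palm law, under which a typical update of source $i$ is generated at time $0$. Its service time is $X$, and $\E_i[X]=1/\mu_i$. Under $\Pb_i$, the other sources keep their stationary law and remain independent of source $i$. Put
\[
\rho_i\triangleq\lambda_i/\mu_i,\qquad \rho\triangleq\sum_i\rho_i<1,\qquad c\triangleq1-\rho .
\]

Let $N_i(t)$ and $A_i(t)$ be the number and the total service time of the updates of source $i$ generated in $[-t,0)$. Let $Y_i(t)\triangleq A_i(t)-\rho_it$ and $v_i(t)\triangleq\E[Y_i(t)^2]$. For these and other per-source quantities, a subscript $J$ denotes the sum over a set $J$ of sources. The subscript $-i$ denotes the sum over all sources but $i$, and no subscript denotes the sum over all sources. The work in the system just before time $0$ is
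\begin{equation}\label{eq:V}
V\triangleq\sup_{t\ge0}\big(A(t)-t\big)=\sup_{t\ge0}\big(Y(t)-ct\big).
\end{equation}
Under $\Pb_i$, this is the waiting time of the typical update. Hence the expected PAoI at monitor $i$ is
\begin{equation}\label{eq:paoi}
\bar P_i=\frac1{\lambda_i}+\frac1{\mu_i}+\E_i[V].
\end{equation}

We use two facts of Palm calculus \cite{baccelli}. Campbell's formula states that the expected sum of a nonnegative quantity $f$ over the updates of source $i$ in an interval of length $t$ is $\lambda_it\,\E_i[f]$. Brumelle's formula states that
\begin{equation}\label{eq:brumelle}
\E[V]=\sum_i\lambda_i\,\E_i\big[XV+X^2/2\big].
\end{equation}

\subsection{The Second-Order Approach}
The uncertainty sets of \cite{bandi,liu} require sums over $n$ updates to deviate from their means by at most $\Gamma n^{1/\alpha}$. We require this scaling only in $L^p$. Fix constants
\[
\alpha\in(1,2],\qquad p>\frac{\alpha}{\alpha-1},\qquad L\ge1 .
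\]
Give each source an exponent $\alpha_i\in[\alpha,2]$, and let
\[
\psi_i(t)\triangleq\max\big\{\lambda_it,\ (\lambda_it)^{2/\alpha_i}\big\}.
\]
We assume the following for all $i$ and all $t>0$.
\begin{itemize}
\item[(A1)] \emph{Partial sums.} For every $q\in[2,p]$,
\[
\E|Y_i(t)|^q+\E|N_i(t)-\lambda_it|^q\le L\big(\psi_i(t)+\psi_i(t)^{q/2}\big).
\]
\item[(A2)] \emph{Comparable service times and bounded clustering.} $1/L\le\mu_i\le L$ and $\E_i[(1+X)A_i(t)]\le L\lambda_it$.
\item[(A3)] \emph{Nondegenerate total variance.} $v(t)\ge\psi(t)/L$.
\end{itemize}
Here $\alpha_i<2$ describes long memory. Service times of infinite variance are excluded. The small parameter is
\[
\eta\triangleq\max_i\ \sup_{t>0}\ \frac{\psi_i(t)}{\psi(t)}.
\]
Letting $t\to0$ gives $\lambda_i\le\eta\lambda$. If all $\alpha_i=2$, then $\eta=\max_i\lambda_i/\lambda$. If the $\alpha_i$ are equal and the rates are within a factor $r$ of each other, then $\eta\le r^2/K$.

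Rescaling the generation times of all sources changes the load and leaves $L$ and $\eta$ unchanged. Standard examples with $\alpha_i=2$ include renewal sources with a bounded interarrival density and independent, nonconstant i.i.d.\ service times. They also include irreducible finite-state Markov-modulated Poisson sources whose service law depends on the state. In both cases the $p$-th moments must be finite.

For an example with long memory, take a periodic source with a uniform phase and service times $\Phi(\xi_n)$. Here $\Phi$ is the standard normal distribution function and $(\xi_n)$ is standard fractional Gaussian noise with Hurst index $1/\alpha$. A sum of $m$ consecutive service times is an $m^{1/\alpha}$-Lipschitz function of a standard Gaussian vector, so its centered $L^q$ norms are $O(m^{1/\alpha})$. Its covariance with the corresponding sum of the $\xi_n$ is $\E[\Phi'(\xi_0)]m^{2/\alpha}$, so its variance is at least a constant times $m^{2/\alpha}$. Conditioning on the phase gives (A1)--(A3) for every $p$.

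Let $Z_i$ be independent, continuous, centered Gaussian processes with the covariances of the $Y_i$. Their sum is the process $Z$ in \eqref{eq:formula}. By \eqref{eq:paoi}, our task is to compare $\E_i[V]$ with $G$.

\subsection{Performance Analysis}
Below, $C$ denotes a constant that depends only on $(\alpha,p,L)$ and may change from line to line, and $\Nn$ denotes a standard normal variable. For $r\ge1$,
\begin{equation}\label{eq:growth}
r\,\psi_J(t)\le\psi_J(rt)\le r^{2/\alpha}\psi_J(t).
\end{equation}
Hence there is a unique $T>0$ with $\psi(T)=c^2T^2$. We set
\[
\ell\triangleq cT=\sqrt{\psi(T)}.
\]
These are the time scale and the work scale of the queue. For a path $f$, define
\[
f^*(t)\triangleq\sup_{r\le t}|f(r)|,\qquad
\Ex_u(f)\triangleq\sup_{t\ge u}\big(|f(t)|-ct/4\big)^+ .
\]
Finally, let
\[
e_J(u)\triangleq\big(\psi_J(u)+\psi_J(u)^{p/2}\big)(cu)^{1-p},\qquad \zeta\triangleq p-1-p/\alpha .
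\]
Our condition on $p$ says that $\zeta>0$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:decay}
e_J(ru)\le r^{-\zeta}e_J(u),\qquad r\ge1 .
\end{equation}

\begin{lemma}\label{lem:max}
Under (A1)--(A2), the following hold for all $t,u>0$.
\begin{itemize}
\item[(a)] $\E[Y_J^*(t)^q]\le C(\psi_J(t)+\psi_J(t)^{q/2})$ for $q\in[2,p]$, and $\E[\Ex_u(Y_J)]\le Ce_J(u)$.
\item[(b)] $\E_i[Y_i^*(t)]\le C(1+\sqrt{\psi_i(t)})$, and $\E_i[(1+X)\Ex_u(Y_i)]\le C(1+c/\lambda_i)e_i(u)$.
\item[(c)] For all $q\ge2$, $r>0$ and $R\ge1$, we have $\|Z_J^*(t)\|_q\le C_q\sqrt{\psi_J(t)}$ and $\E[\Ex_{RT}(Z)]\le C_r\ell R^{-r}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Rosenthal's inequality \cite{rosenthal} for independent centered summands gives
\[
\E|Y_J(t)|^q\le C\Big(\sum_{i\in J}\E|Y_i(t)|^q+v_J(t)^{q/2}\Big)\le C\big(\psi_J(t)+\psi_J(t)^{q/2}\big).
\]
Since $A_J$ is nondecreasing, $Y_J^*(t)\le|Y_J(t)|+\rho_Jt$, and $\rho_Jt\le L\psi_J(t)$. This settles the case $\psi_J(t)\le1$.

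Otherwise, let $m$ be the first integer with $\psi_J(2^{-m}t)\le1$. Then $\psi_J(2^{-j}t)\ge1/4$ for $j\le m$. By monotonicity of $A_J$, the variable $Y_J^*(t)$ exceeds the maximum of $|Y_J|$ on the grid of mesh $2^{-m}t$ by at most $L$. Each grid value is a sum of at most one dyadic increment per level, and level $j$ has $2^j$ increments. Therefore
\[
\|Y_J^*(t)\|_p\le L+C\sum_{j=0}^m2^{j/p}\sqrt{\psi_J(2^{-j}t)}\le C\sqrt{\psi_J(t)},
\]
by \eqref{eq:growth} and $p>2$. This also covers $q<p$.

For any path $f$, with $u_j=2^{j+1}u$,
\begin{equation}\label{eq:dyadic}
\Ex_u(f)\le\sum_{j\ge0}\big(f^*(u_j)-cu_j/8\big)^+ .
\end{equation}
The second claim follows from $(z-y)^+\le z^py^{1-p}$ and \eqref{eq:decay}.

(b) Seen from an update generated in $[-t,0)$, the quantity $Y_i^*(t)$ is at most $2Y_i^*(2t)$ as seen from time $0$. Let $\Xi=N_i(t)-\lambda_it+Y_i(t)$. For nondecreasing $g\ge0$, Campbell's formula gives
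\[
\E_i\big[(1+X)g(Y_i^*(t))\big]\le\E\Big[\Big(1+L+\frac{|\Xi|}{\lambda_it}\Big)g\big(2Y_i^*(2t)\big)\Big].
\]
For $g(z)=z$, the Cauchy--Schwarz inequality bounds this by $C\sqrt{\psi_i(t)}+C\psi_i(t)/(\lambda_it)$. The first claim follows because
\begin{equation}\label{eq:ratio}
\psi_i(t)/(\lambda_it)\le\max\big\{1,\sqrt{\psi_i(t)}\big\}.
\end{equation}
For $g(z)=(z-y)^+$ with $y=ct/8$, use $g(z)\le\min\{z^py^{1-p},z^{p-1}y^{2-p}\}$ and H\"older's inequality. The resulting bound is $C(1+c/\lambda_i)e_i(t)$. Now sum in \eqref{eq:dyadic}.

(c) Since $\|Z_J(t)\|_q\le C_q\sqrt{\psi_J(t)}$ for all $t$, the dyadic argument in (a) can be continued through all levels for any $q>2$. Then \eqref{eq:dyadic} gives $\E[\Ex_{RT}(Z)]\le C_q\ell R^{-(q-1-q/\alpha)}$ for all large $q$.
\end{proof}

Since $V\le Y^*(T)+\Ex_T(Y)$, the mean $\E[V]$ is finite. The same bound for $Z$ gives $G\le C\ell$. By (A3), $G\ge\E(Z(T)-\ell)^+\ge\ell\,\E(\Nn/\sqrt L-1)^+$. Thus
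\begin{equation}\label{eq:Gsize}
\ell/C\le G\le C\ell .
\end{equation}

When $\ell$ is bounded, the queue holds only a few updates, and its input is not close to Gaussian on the relevant time scale. The next lemma shows that the two \emph{means} agree anyway, because both are close to the Pollaczek--Khinchine value.

\begin{lemma}\label{lem:light}
Assume (A1)--(A3), and let $\delta_0\triangleq\eta^{(p-2)/(p-1)}(1+\ell^2)$. There is $c_0\in(0,1]$, depending only on $(\alpha,p,L)$, such that $\delta_0\le c_0$ implies
\[
|\E[V]-G|\le C\delta_0\ell\qquad\text{and}\qquad|\E_i[V]-\E[V]|\le C\delta_0\quad\text{for all } i.
\]
\end{lemma}

\begin{proof}
We have $\psi_i(T)\le\eta\ell^2\le1$, so $\psi_i(T)=\lambda_iT$. Hence $\lambda T=\ell^2$ and $\ell=\lambda/c$. Put $R=\eta^{-1/(p-1)}$ and $u=R(1+\ell^2)/\lambda$. Then
\[
\lambda_iu\le\delta_0,\qquad cu\ge R,\qquad R^{2-p}\le\delta_0,\qquad 1\le\psi(u)\le(cu)^2,
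\]
where the last inequality holds because $u\ge T$.

Fix $i$. Let $V^-=\sup_t(A_{-i}(t)-t)$ be the workload without source $i$. Let $\tau$ be the larger of $u$ and $\sup\{t:Y_{-i}(t)>ct/2\}$. Both variables are independent of source $i$, and their laws are the same under $\Pb$ and $\Pb_i$. Splitting \eqref{eq:V} at $\tau$ gives
\[
0\le V-V^-\le A_i(\tau)+\Ex_u(Y_i).
\]
Since $\tau\le u+4\Ex_u(Y_{-i})/c$ and $e_{-i}(u)\le2cu$, Lemma~\ref{lem:max}(a) gives $\E[\tau]\le Cu$. Also $(1+c/\lambda_i)e_i(u)\le4(cu)^{2-p}\le4\delta_0$. By (A2) and Lemma~\ref{lem:max}(a),(b),
\[
\E[V-V^-]+\E_i\big[(1+X)(V-V^-)\big]\le C\delta_0 .
\]
This proves the second claim. It also gives $|\E_i[XV]-\E[V]/\mu_i|\le C\delta_0$. Put $\theta=\sum_i\lambda_i\E_i[X^2]$. Then \eqref{eq:brumelle} yields $|c\,\E[V]-\theta/2|\le C\delta_0\lambda$, that is,
\begin{equation}\label{eq:pk}
\Big|\E[V]-\frac{\theta}{2c}\Big|\le C\delta_0\ell .
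\end{equation}

We turn to $G$. Expanding $A_i(t)^2$ over pairs of updates and taking expectations gives
\[
v_i(t)=\lambda_i\E_i[X^2]\,t+2\lambda_i\int_0^t\E_i[XA_i(r)]\,dr-\rho_i^2t^2 .
\]
By (A2), $|v(t)-\theta t|\le C\eta\lambda^2t^2$. Letting $t\to0$ in (A1) and (A3) shows that $\lambda/L\le\theta\le2L\lambda$. Hence, for $t\le RT$,
\[
(1-C\delta_0)\theta t\le v(t)\le(1+C\delta_0)\theta t .
\]
Choose $c_0$ so that $C\delta_0\le1/2$ here. The Sudakov--Fernique inequality \cite{adler} states that, for Gaussian processes with the same mean function, larger increment variances give a larger expected supremum. We use it on $[0,RT]$ to compare $Z(t)-ct$ with Brownian motions of drift $-c$ and variance rates $(1\pm C\delta_0)\theta$. Their expected suprema over $[0,\infty)$ are $(1\pm C\delta_0)\theta/(2c)$.

The proof of Lemma~\ref{lem:max}(c) applies to all three processes. So cutting the horizon at $RT$ changes each expected supremum by at most $C\ell R^{2-p}\le C\delta_0\ell$. Thus \eqref{eq:pk} also holds with $G$ in place of $\E[V]$.
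\end{proof}

When $\ell$ is large, we reduce the problem to a finite grid. The size of the grid stays bounded as $\rho\to1$, which is what makes the final estimate uniform. Suppose that $\ell\ge1$, let $R\ge3$ be an integer, and put
\[
\delta\triangleq\max\{\eta,\ell^{-2}\},\qquad n\triangleq\lceil1/\delta\rceil,\qquad M\triangleq nR .
\]
Let $x,y_i,z_i\in\mathbb R^{M+1}$ list the values of $-ct$, $Y_i(t)$ and $Z_i(t)$ at $t=kT/n$ for $k=0,\dots,M$. With $y=\sum_iy_i$ and $z=\sum_iz_i$, define
\[
\Delta\triangleq\big|\E\max(x+y)-\E\max(x+z)\big|,
\]
where $\max$ denotes the largest coordinate.

\begin{lemma}\label{lem:grid}
Under (A1)--(A2), if $\ell\ge1$, then for all $i$,
\[
|\E[V]-G|+|\E_i[V]-\E[V]|\le\Delta+C\ell\sqrt\delta\,(M^{1/p}+R)+C\ell R^{-\zeta}.
\]
\end{lemma}

\begin{proof}
The difference $V-\max(x+y)$ is nonnegative. It is at most $\Ex_{RT}(Y)$ plus the largest oscillation of $Y$ over the $M$ grid cells. Since $e(T)\le2\ell$, the first term has mean at most $C\ell R^{-\zeta}$. Since $\psi(T/n)\le\ell^2\delta$ and $\ell^2\delta\ge1$, each oscillation has $L^p$ norm at most $C\ell\sqrt\delta$. Their maximum therefore has mean at most $CM^{1/p}\ell\sqrt\delta$. The same bounds hold for $Z$, which proves the estimate for $|\E[V]-G|$.

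Next, $V'=\sup_{t\le RT}(Y_{-i}(t)-ct)$ has the same law under $\Pb$ and $\Pb_i$, and
\[
|V-V'|\le Y_i^*(RT)+\Ex_{RT}(Y_{-i})+\Ex_{RT}(Y_i).
\]
Under either law, the first term has mean at most $C(1+R\ell\sqrt\eta)\le CR\ell\sqrt\delta$. By \eqref{eq:ratio} and $\psi_i(T)\le\ell^2$,
\[
\frac c{\lambda_i}\,e_i(T)=\frac{\psi_i(T)}{\lambda_iT}\big(1+\psi_i(T)^{p/2-1}\big)\ell^{2-p}\le2\ell .
\]
So Lemma~\ref{lem:max} and \eqref{eq:decay} bound the means of the other two terms by $C\ell R^{-\zeta}$.
\end{proof}

To bound $\Delta$, we smooth the maximum. For $b>0$ and $\xi\in\mathbb R^{M+1}$, let
\[
F(\xi)\triangleq b\ln\sum_ke^{\xi_k/b},\qquad \pi_k(\xi)\triangleq\frac{\partial F}{\partial\xi_k}=\frac{e^{\xi_k/b}}{\sum_me^{\xi_m/b}}.
\]
Then $0\le F(\xi)-\max\xi\le b\ln(M+1)$. The second derivative of $F$ in direction $h$ is
\begin{equation}\label{eq:hess}
\He(\xi)[h]\triangleq\frac1{2b}\sum_{k,l}\pi_k(\xi)\pi_l(\xi)(h_k-h_l)^2 .
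\end{equation}
The third derivative is $b^{-2}$ times the third central moment of $h$ under the weights $\pi$.

\begin{theorem}\label{thm:main}
Let $\alpha\in(1,2]$, $p>\alpha/(\alpha-1)$ and $L\ge1$. There are constants $C,\kappa,\eta_0>0$, depending only on $(\alpha,p,L)$, with the following property. In every FCFS system with independent stationary sources that satisfies (A1)--(A3) and $\eta\le\eta_0$, at any load $\rho<1$,
\begin{equation}\label{eq:main}
|\E[V]-G|\le C\eta^\kappa G
\qquad\text{and}\qquad
|\bar P_i-\hat P_i|\le C\eta^\kappa\Big(\frac1{\mu_i}+G\Big)\quad\text{for all } i.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\ell\ge1$. Let $q=\min\{p,3\}$, $\gamma=1/2-1/q$ and $b=R\ell\delta^\gamma$. The second-order Taylor expansion of $F$ in direction $h$ has remainder at most
\[
C\min\big\{\|h\|_\infty^2/b,\ \|h\|_\infty^3/b^2\big\}\le Cb^{1-q}\|h\|_\infty^q .
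\]
By Lemma~\ref{lem:max},
\[
\sum_i\E\big[\|y_i\|_\infty^q+\|z_i\|_\infty^q\big]
\le C\big(R^2\ell^2+\eta^{q/2-1}R^q\ell^q\big)\le Cb^q .
\]
Replace $y_i$ by $z_i$ one source at a time, taking the two families independent. The first- and second-order terms cancel, because means and covariances agree. Hence $|\E F(x+y)-\E F(x+z)|\le Cb$, and so $\Delta\le Cb\ln M$.

Take $R=\lceil3\delta^{-\gamma/2}\rceil$. Since $\sqrt\delta\,M^{1/p}\le CR\delta^\gamma$, Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:heavy}
|\E[V]-G|+|\E_i[V]-\E[V]|\le C\ell\delta^{\kappa_1},\qquad\kappa_1=\gamma\min\{1,\zeta\}/3 .
\end{equation}

Now let $\ell$ be arbitrary, and put $\beta=(p-2)/(2p-2)$. If $\ell^2\le\eta^{-\beta}$, then $\delta_0\le2\eta^\beta$, and Lemma~\ref{lem:light} applies once $\eta_0$ is small. If $\ell^2>\eta^{-\beta}$, then $\delta\le\eta^\beta$, and \eqref{eq:heavy} applies. By \eqref{eq:Gsize} and $1/\mu_i\ge1/L$, both cases give \eqref{eq:main} with $\kappa=\beta\kappa_1$.
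\end{proof}

The threshold $\alpha/(\alpha-1)$ is also the power of the variability parameter in the worst-case bound of \cite[Theorem~2]{bandi}. It cannot be improved.

\begin{proposition}\label{prop:moment}
Let $\alpha\in(1,2]$ and $p=\alpha/(\alpha-1)$. For every $K\ge2$ and every load, there are $K$ identically distributed independent sources that satisfy (A1)--(A3), with $L$ depending only on $\alpha$, such that $G<\infty$ and $\bar P_i=\infty$ whenever $1-\rho<\lambda_i$.
\end{proposition}

\begin{proof}
Use the periodic sources described above, with service times $\Phi(\xi_n)+J_n$. To generate $(J_n)$, each source independently draws $k\ge1$ with probability $2^{-k}$. It then alternates $2^k$ zeros and $2^k$ twos, with a uniform phase. For $q\in[2,p]$,
\[
\E\Big|\sum_{n=1}^m(J_n-1)\Big|^q\le\sum_k2^{-k}\min\{m,2^k\}^q\le Cm^{q-1}\le Cm^{q/\alpha}.
\]
So (A1)--(A3) still hold. Lemma~\ref{lem:max}(c) does not use $\zeta>0$, and it gives $G<\infty$.

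Fix a source $j\ne i$ and condition on its value of $k$. With probability at least $1/4$, its last $2^{k-1}$ updates all have $J_n=2$. Let $t=2^{k-1}/\lambda_i$. Every source has exactly $2^{k-1}$ updates in $[-t,0)$. Given this event, the mean of $Y(t)-ct$ under $\Pb_i$ is therefore $2^{k-1}(1-c/\lambda_i)$. Since $V\ge0$, we obtain
\[
\E_i[V]\ge\sum_{k\ge1}2^{-k}\cdot\tfrac14\cdot2^{k-1}(1-c/\lambda_i)=\infty .\qedhere
\]
\end{proof}

\section{Short-Memory System}\label{sec:short}
Even if all moments are finite, the replacement argument above gives at best a relative error of order $\delta^{1/6}$. In this section we obtain nearly $\delta^{1/2}$ for short-memory traffic.

\subsection{System Model}
We take $\alpha=2$, so that $\psi_i(t)=\lambda_it$, $\eta=\max_i\lambda_i/\lambda$ and $\ell=\lambda/(1-\rho)$. We strengthen (A3) as follows.
\begin{itemize}
\item[(A4)] \emph{White-noise component.} $v(t)-\lambda t/L$ is the variance function of a Gaussian process with stationary increments.
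\end{itemize}
Equivalently, $Z$ is the sum of a Brownian motion with variance rate $\lambda/L$ and an independent Gaussian process. For example, suppose that the service times are conditionally independent given the generation times and a stationary environment, with conditional variances at least $1/L$. Then (A4) holds, because their deviations from the conditional means contribute a process with orthogonal increments that is uncorrelated with the rest. It also holds, for a suitable $L$, if Poisson sources with i.i.d.\ service times carry a fixed share of the updates.

\subsection{Performance Analysis}
For an index interval $I=\{k,\dots,l\}$, let $|I|=l-k$ and $\osc_I(h)=\max_Ih-\min_Ih$. We write $\osc(h)$ when $I=\{0,\dots,M\}$. The following lemma makes no assumption about dependence along each path.

\begin{lemma}\label{lem:key}
Let $M\ge3$, $p\ge4$ and $D,\sigma>0$, and let $w_1,\dots,w_K\ge0$ sum to one. Let $y_1,\dots,y_K$ be independent, centered, square-integrable vectors in $\mathbb R^{M+1}$ such that
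\begin{equation}\label{eq:osc}
\E[\osc_I(y_i)^q]\le D^qw_i|I|\qquad\text{for all $i$, all $I$, and } q\in\{2,4,p\}.
\end{equation}
Let $z$ be a centered Gaussian vector with the covariance of $y=\sum_iy_i$. Suppose that $z=z'+\sigma B$, where $B$ is a standard Gaussian random walk independent of $z'$. Then, with an absolute constant $C$, for every $x\in\mathbb R^{M+1}$,
\[
\big|\E\max(x+y)-\E\max(x+z)\big|\le C\Big(DM^{1/p}\ln^2M+\frac{D^3}{\sigma^2}\ln^4M\Big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda=\ln M$, and use $F$ with $b=DM^{1/p}\Lambda$. For $s>0$ and a deterministic $\xi$, define
\[
Q_{kl}(\xi)\triangleq\E\big[\pi_k(\xi+sB)\,\pi_l(\xi+sB)\big].
\]
This is the averaged weight of the pair $(k,l)$ in \eqref{eq:hess}. We first show that distant pairs carry little weight. We then show that each weight is stable under perturbations that vary slowly near $k$ and $l$. Throughout, we use that $\pi$ is unchanged when a constant is added to all coordinates.

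\emph{Step 1: Distant pairs.} We claim that, for every $\xi$,
\begin{equation}\label{eq:step1}
\sum_{k,l}Q_{kl}(\xi)\sqrt{|k-l|}\le Cb\Lambda^{3/2}/s .
\end{equation}
Extend $B$ to $\mathbb Z$. Fix an integer $r\ge2$ and $a\in\{0,\dots,r-1\}$. Let $\tilde B$ be $B$ minus its linear interpolation between the points of $a+r\mathbb Z$. Then $\tilde B$ consists of independent Gaussian bridges and is independent of the increments of the interpolation. Gaussian integration by parts in $\tilde B$ gives
\[
\frac s{2b}\sum_{k,l}Q_{kl}(\xi)\,\E\big[(\tilde B_k-\tilde B_l)^2\big]
=\E\sum_k\pi_k(\xi+sB)\tilde B_k\le\E\max_{0\le k\le M}\tilde B_k\le C\sqrt{r\Lambda}.
\]
If $|k-l|\ge r$, then $\tilde B_k$ and $\tilde B_l$ are independent. The average of $\Var\tilde B_k$ over $a$ is $(r^2-1)/(6r)\ge r/8$. Averaging over $a$ therefore yields
\[
\sum_{|k-l|\ge r}Q_{kl}(\xi)\le\frac{Cb\sqrt\Lambda}{s\sqrt r}.
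\]
This bound also holds for $r=1$, because bridges of length $2$ have $\E[(\tilde B_k-\tilde B_{k+1})^2]=1/2$. Summing over the dyadic ranges of $|k-l|$ proves \eqref{eq:step1}.

\emph{Step 2: Stability.} For $h\in\mathbb R^{M+1}$, let
\[
d_{kl}(h)\triangleq\max_{j\in\{k,l\}}\ \max_m\ \frac{|h_m-h_j|}{b+s\sqrt{|m-j|}} .
\]
Suppose that $\osc(h)\le b/\Lambda$, so that $d=d_{kl}(h)\le1/\Lambda$. We claim that
\begin{equation}\label{eq:step2}
|Q_{kl}(\xi+h)-Q_{kl}(\xi)|\le Cd\Lambda\big(Q_{kl}(\xi)+M^{-4}\big).
\end{equation}
The vector $h$ may be too rough for a direct change of measure, so we replace it by
\[
g_m=\max_{j\in\{k,l\}}\big(h_j-ds\sqrt{|m-j|}\big).
\]
We have $g_k\ge h_k$, $g_l\ge h_l$, and $g_m\le h_m+db$ for all $m$. Comparing numerators and denominators gives
\[
(\pi_k\pi_l)(\,\cdot+h)\le e^{2d}\,(\pi_k\pi_l)(\,\cdot+g).
\]
Since $\sum_{r<M}(\sqrt{r+1}-\sqrt r)^2\le C\Lambda$, we also have
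\[
\gamma^2\triangleq s^{-2}\sum_m(g_{m+1}-g_m)^2\le Cd^2\Lambda .
\]
Shifting the increments of $sB$ by those of $g$ multiplies their density by $e^{\gamma\Nn-\gamma^2/2}$, where $\Nn$ is a standard normal linear function of $B$. Because $0\le\pi_k\pi_l\le1$,
\[
Q_{kl}(\xi+g)\le e^{4\gamma\sqrt\Lambda}Q_{kl}(\xi)+\E\big[e^{\gamma\Nn}-1;\ \Nn>4\sqrt\Lambda\big].
\]
The last term is at most $C\gamma M^{-4}$, by the Cauchy--Schwarz inequality and $\gamma\le C$. As $\gamma\sqrt\Lambda\le Cd\Lambda\le C$, this bounds $Q_{kl}(\xi+h)-Q_{kl}(\xi)$ as claimed. If that difference is negative, apply the same bound at $\xi+h$ with perturbation $-h$. This proves \eqref{eq:step2}.

\emph{Step 3: Interpolation.} Take $z$ independent of the $y_i$, and let
\[
\varphi(t)=\E F\big(x+\sqrt{1-t}\,y+\sqrt t\,z\big),\qquad t\in[0,1].
\]
Fix $t\in(0,1)$. Put $a=\sqrt{1-t}$ and $\xi^{(i)}=x+a(y-y_i)+\sqrt t\,z$, and let $y_i'$ be an independent copy of $y_i$. We differentiate $\varphi$, integrate by parts in $z$, and use $\E[\nabla F(\xi^{(i)})\cdot y_i]=0$. This gives
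\[
2\varphi'(t)=\sum_i\Big(\E\,\He(\xi^{(i)}+ay_i)[y_i']-\int_0^1\E\,\He(\xi^{(i)}+uay_i)[y_i]\,du\Big).
\]
Since $0\le\He[h]\le\osc(h)^2/b$, we get the crude bound $|\varphi'(t)|\le D^2M/b\le DM$.

For a finer bound, subtract $\E\,\He(\xi^{(i)})[y_i']=\E\,\He(\xi^{(i)})[y_i]$ from both terms. It remains to bound expressions of the form
\begin{equation}\label{eq:term}
\E\big[\He(\xi^{(i)}+h)[h']-\He(\xi^{(i)})[h']\big].
\end{equation}
Here $h$ is $y_i$ times a number in $[0,1]$, the vector $h'$ is $y_i$ or $y_i'$, and $(h,h')$ is independent of $\xi^{(i)}$.

By H\"older's inequality and \eqref{eq:osc}, the event $\osc(h)>b/\Lambda$ contributes at most
\[
b^{-1}(b/\Lambda)^{2-p}D^pw_iM\le w_ib
\]
to the absolute value of \eqref{eq:term}. On the complementary event $\mathcal A$, we integrate over $B$ first. Put $s=\sigma\sqrt t$ and $\bar\xi=\xi^{(i)}-sB$. By \eqref{eq:hess}, \eqref{eq:step2} and independence, this event contributes at most
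\begin{equation}\label{eq:good}
\frac{C\Lambda}b\sum_{k,l}\big(\E[Q_{kl}(\bar\xi)]+M^{-4}\big)\,\E\big[(h_k'-h_l')^2d_{kl}(h);\ \mathcal A\big].
\end{equation}
Split the maximum in $d_{kl}$ into dyadic ranges of $|m-j|$. By \eqref{eq:osc} with $q=2$, each range contributes at most $CD^2w_i/s^2$ to the second moment. Hence $\E[d_{kl}(h)^2]\le CD^2w_i\Lambda/s^2$. The Cauchy--Schwarz inequality and \eqref{eq:osc} with $q=4$ now give
\[
\E\big[(h_k'-h_l')^2d_{kl}(h)\big]\le CD^3w_i\sqrt{\Lambda|k-l|}\,/s .
\]
By \eqref{eq:step1}, the terms of \eqref{eq:good} that contain $Q_{kl}$ sum to at most $Cw_iD^3\Lambda^3/s^2$. Since $d_{kl}(h)\Lambda\le1$ on $\mathcal A$, the terms that contain $M^{-4}$ sum to at most $Cw_iD^2/b\le Cw_ib$. Summing over $i$ gives
\[
|\varphi'(t)|\le Cb+\frac{CD^3\Lambda^3}{\sigma^2t}.
\]
Use the crude bound on $(0,1/M]$ and this bound on $[1/M,1)$. Then $|\varphi(1)-\varphi(0)|\le Cb+CD^3\Lambda^4/\sigma^2$. Replacing $F$ by the maximum costs at most $b\ln(M+1)$, which proves the lemma.
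\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\alpha=2$, $p>8$ and $\varepsilon=2/(p-2)$. There are constants $C,\eta_0>0$, depending only on $(p,L)$, with the following property. In every FCFS system with independent stationary sources that satisfies (A1), (A2), (A4) and $\eta\le\eta_0$, at any load $\rho<1$,
\begin{equation}\label{eq:sharp}
|\bar P_i-\hat P_i|\le C\eta^{-\varepsilon}\big(1+\sqrt\eta\,G\big)\quad\text{for all } i.
\end{equation}
Moreover, \eqref{eq:main} holds with $\kappa=1/3-\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that $\ell\ge1$, and use the grid of Lemma~\ref{lem:grid} with $R=\lceil3\delta^{-1/(p-2)}\rceil$. Then $M^{1/p}\le CR$. Since $\zeta=(p-2)/2$, we also have $R^{-\zeta}\le\sqrt\delta$.

Let $w_i=\lambda_i/\lambda$ and $\nu=\ell/\sqrt n$, so that $1/\sqrt2\le\nu\le\ell\sqrt\delta$. Over $m\le M$ grid steps we have $\psi_i(mT/n)=\nu^2w_im$, and $w_im\le\eta nR\le2R$. For $q\in[2,p]$ and $|I|=m$, Lemma~\ref{lem:max}(a) gives
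\[
\E[\osc_I(y_i)^q]\le C\big(\nu^2w_im+\nu^q(w_im)^{q/2}\big)\le C\nu^qR^{q/2}w_im .
\]
So \eqref{eq:osc} holds with $D=C\nu\sqrt R$. By (A4), we can take $\sigma^2=\nu^2/L$. Lemma~\ref{lem:key} yields $\Delta\le C\nu R^{3/2}\ln^4M\le C\nu R^2$. By Lemma~\ref{lem:grid},
\begin{equation}\label{eq:heavy2}
|\E[V]-G|+|\E_i[V]-\E[V]|\le C\ell\,\delta^{1/2-\varepsilon}.
\end{equation}
Since $\delta\ge\eta$ and $\ell\sqrt\delta\le1+\sqrt\eta\,\ell$, this and \eqref{eq:Gsize} give \eqref{eq:sharp}. For $\ell<1$, \eqref{eq:sharp} follows from Lemma~\ref{lem:light}.

Finally, if $\ell\le\eta^{-1/3}$, then $\delta_0\le2\eta^{1/3-\varepsilon}$ and we use Lemma~\ref{lem:light}. Otherwise $\delta\le\eta^{2/3}$ and we use \eqref{eq:heavy2}. Both cases give \eqref{eq:main} with $\kappa=1/3-\varepsilon$.
\end{proof}

Consider $K$ sources with comparable rates and $1-\rho=\Theta(K^{-1/2})$. Here the time scale $T$ is comparable to the interarrival time of one source, so neither the short-time nor the long-time form of $v$ describes the queue. In this regime $G=\Theta(\sqrt K)$, and \eqref{eq:sharp} bounds the error by $O(K^\varepsilon)$. The next result shows that this bound cannot be replaced by $o(1)$.

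\begin{proposition}\label{prop:lower}
Let all service times equal one, and let all $K$ sources have rate $\rho/K$, where $\rho=1-K^{-1/2}$. Let source $1$ be periodic with a uniform phase, and let the others be Poisson. Then
\[
\liminf_{K\to\infty}\ \max_i|\bar P_i-\hat P_i|>0 .
\]
\end{proposition}

\begin{proof}
All $\hat P_i$ are equal, so it suffices to bound $\E_2[V]-\E_1[V]$ from below. Let $h=K/\rho$ be the period, and let $U(t)=A_{-1}(t)-t$. For $a\in(0,h]$, define
\[
f(a)=\E\sup_{t\ge0}\big(U(t)+\#\{j\ge0:a+jh\le t\}\big).
\]
Then $\E_1[V]=f(h)$. Poisson arrivals see time averages, so $\E_2[V]=h^{-1}\int_0^hf(a)\,da$. Let $\tau$ be the first maximizer of $U(t)+\lfloor t/h\rfloor$. Since $f$ is nonincreasing, evaluating the supremum for $a=h/2$ at $\tau$ gives
\[
\E_2[V]-\E_1[V]\ge\tfrac12\big(f(h/2)-f(h)\big)\ge\tfrac12\,\Pb(h/2\le\tau<h).
\]
The process $K^{-1/2}(U(ht)+\lfloor t\rfloor)$ converges weakly to a standard Brownian motion with drift $-1$. The variables $\tau/h$ are tight by Lemma~\ref{lem:max}(a), because $\tau\ge u$ implies $\Ex_u(Y_{-1})\ge3cu/4$. So $\tau/h$ converges in law to the maximizer of the limit, which has a positive density on $(0,\infty)$.
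\end{proof}

This example satisfies (A1), (A2) and (A4) for every $p$, with $L$ independent of $K$.

\section{Evaluating the Formula}\label{sec:eval}

\subsection{Variability Parameters}
The value $G$ can be estimated by simulating a Gaussian process. It can also be bounded by worst-case calculations. The uncertainty set $\{Y:Y(t)\le\Gamma\sqrt{v(t)}\text{ for all }t\}$ of \cite{whittyou} has worst-case workload
\[
\hat W_v(\Gamma)\triangleq\sup_{t\ge0}\big(\Gamma\sqrt{v(t)}-ct\big).
\]
Following an idea of \cite{bandi18}, we average this value over a random variability parameter. Let $\bar v(t)\triangleq t\sup_{0<r\le t}v(r)/r$. It equals $v(t)$ whenever $v(t)/t$ is nondecreasing.

\begin{proposition}\label{prop:robust}
Under (A1)--(A3), at every load $\rho<1$,
\[
\E\big[\hat W_v(\Nn)\big]\le G\le\E\big[\hat W_{\bar v}(3.5\,\Nn)\big].
\]
\end{proposition}

\begin{proof}
The lower bound is the classical largest-term argument; see \cite{bdm}. For $w>0$,
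\[
\Pb\big(\sup_t(Z(t)-ct)>w\big)\ge\sup_t\Pb\big(\Nn\sqrt{v(t)}-ct>w\big)=\Pb\big(\hat W_v(\Nn)>w\big).
\]
Integrate over $w$.

For the upper bound, let $S$ and $S'$ be the suprema of $Z(r)-cr$ over $[0,t]$ and $[t,2t]$, and put $m(t)=\E[S]$. Then $m(2t)-m(t)=\E(S'-S)^+$, and stationarity gives $\E[S'-S]=-ct$.

The difference $S'-S$ is a sup--inf of increments over intervals of length at most $2t$. It is therefore $\varsigma$-Lipschitz in the underlying standard Gaussian variables, where $\varsigma=\sqrt{\bar v(2t)}$. By the Gaussian isoperimetric inequality \cite{ledoux}, $S'-S+ct$ has the law of a centered variable $f(\Nn)$, with $f$ nondecreasing and $\varsigma$-Lipschitz. For any convex Lipschitz $\phi$,
\[
\E\,\phi(\varsigma\Nn)-\E\,\phi(f(\Nn))\ge\E\big[\phi'(f(\Nn))\,(\varsigma\Nn-f(\Nn))\big]\ge0,
\]
because both factors are nondecreasing in $\Nn$ and the second is centered. Since $m(0+)=0$ and $m(\infty)=G$, it follows that
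\[
G\ln2=\int_0^\infty\frac{m(2t)-m(t)}t\,dt\le\E\int_0^\infty\big(\Nn\sqrt{\bar v(2t)}-ct\big)^+\frac{dt}t .
\]
For $\Nn>0$, let $t_1$ be the largest solution of $\Nn\sqrt{\bar v(2t)}=ct$. As $\bar v(t)/t$ is nondecreasing, the inner integral is at most $\int_0^{t_1}(c\sqrt{tt_1}-ct)\,dt/t=ct_1$. Evaluating the worst case at time $2t_1$ gives $\hat W_{\bar v}(3.5\,\Nn)\ge1.5\,ct_1\ge ct_1/\ln2$.
\end{proof}

Together with Theorem~\ref{thm:main}, this gives two-sided robust-queueing bounds on the expected PAoI, up to the error in \eqref{eq:main}, without any regression.

\subsection{Symmetric Sources}
Suppose that the $K$ sources are copies of one source with mean service time $1/\mu$, and that the load is varied by rescaling the generation times. Let $Z_0$ be the Gaussian process of that source at unit rate, and let $g(a)\triangleq\E\sup_{t\ge0}(Z_0(t)-at)$. A change of time scale gives
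\[
\hat P_i=\frac K{\mu\rho}+\frac1\mu+\sqrt K\;g\Big(\frac{\sqrt K\,(1-\rho)}{\mu\rho}\Big).
\]
Thus, under (A1)--(A3), a single curve $g$ computed from the variance--time curve of one source serves for all large $K$ and all loads.

\section{Conclusion}\label{sec:conclusion}
For many independent stationary sources that satisfy (A1)--(A3), the rates, the mean service times and the variance--time curve determine each source's mean system time, and hence its expected PAoI, with a relative error that vanishes uniformly in the load. The moment threshold is sharp. For short-memory traffic with a white-noise component and high moments, the error bound is nearly optimal at load $1-\Theta(K^{-1/2})$.

Several questions remain. Our constants are not numerically explicit, and the theorems do not cover systems dominated by a few sources or service times of infinite variance. In the setting of Theorem~\ref{thm:sharp}, the uniform exponent approaches $1/3$ as $p$ grows, while Proposition~\ref{prop:lower} rules out any exponent above $1/2$. We do not know the best value. Finally, a version of Lemma~\ref{lem:key} with fractional Gaussian noise in place of the random walk could extend the sharper rate to long memory.

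\end{document}
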